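\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}
\usepackage[top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\pf}{\noindent{\it Proof:} }
\newcommand{\te}{\hfill$\Box$\medskip}
\newcommand{\Pp}{\mathscr{P}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Limit Equilibria of Stochastic Games with Many Prospect Players Are Generically Independent of the Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the decentralized stochastic games of Wu and Zhang, in which each player controls a private Markov chain, discounts future utility, and applies a prospect-theoretic weighting function $w$ to the joint probability of the opponents' states and actions. We ask what the discount factor does when there are many players. For identical players, anonymous payoffs on finitely many dates, and generic data, we prove that the set of exact symmetric Nash equilibria converges as the number of players grows, and that its limit is the same for every discount factor. This holds for both the Tversky--Kahneman and the Prelec weighting functions. For weights of power type we identify the limit. It is a mean field game in which dates are ranked lexicographically by the R\'enyi entropy of the population. Within this class we also locate the threshold: the discount factor survives if $w(y)/y$ varies regularly in $\ln(1/y)$, and disappears if it varies rapidly. In a smart grid example with discount factor $0.001$, twenty-four opponents are enough to make tomorrow weigh more than today.
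\end{abstract}

\section{Introduction}

In a decentralized stochastic game, every player runs a Markov chain of their own, and the chains interact only through payoffs. Altman et al.\ \cite{altman} prove the existence of stationary equilibria under the average criterion, and learning algorithms are developed in \cite{etesami24,qin,etesami26}. Etesami et al.\ \cite{etesami18} bring prospect theory (PT) \cite{kt} into this model in order to describe prosumers in the smart grid. A player then replaces the probability $y$ of each profile of the opponents' states and actions by a weight $w(y)$. Wu and Zhang \cite{wz} add a discount factor $\beta$, so that the players care about when utility arrives. They allow nonstationary data, prove that a Markov equilibrium exists for each initial state, and compute an example with three prosumers.

A grid has far more than three prosumers, so it is natural to ask how the discount factor shapes the equilibria of a large population. Without PT, large anonymous games lead to mean field games \cite{hmc,ll}, which inherit the discount factor. Mean field models have also been developed for risk-sensitive and risk-averse players \cite{saldi,cheng}. Li et al.\ \cite{li} use PT inside a mean field game to evaluate the outcome of a lottery. In \cite{etesami18,wz}, however, $w$ acts on a product with one factor for each opponent. We know of no earlier study of the discount factor in this many-player regime.

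We show that the discount factor drops out. Decision weights need not sum to one \cite{kt}. With $n$ opponents, their sum at a given date can be exponential in $n$, at a rate that depends on how random the population is at that date. These sums overwhelm $\beta^{t-1}$. This observation alone does not settle the question, for two reasons. First, the rates are determined in equilibrium, and mixed strategies can make them tie. Between tied dates a constant factor still matters for best responses. Second, the incentives from a dominant date can cancel, and then exponentially lighter dates decide the play. We prove that, generically, a vanishing adjustment of the strategies absorbs any change of $\beta$ at all these scales at once.

The closest earlier calculation known to us is that of Rieger and Wang \cite{rw}. When a single lottery is divided into ever finer outcomes, they find that normalized PT weights raise its density to a power, namely the exponent of $w$ at zero. The same power appears in our Lemma \ref{perc}. Our subject is the normalizing constant, which cannot be discarded when several dates are compared. We also borrow the generic regularity method of Harsanyi \cite{harsanyi}, and the passage from weights of different orders to lexicographic optimization, as in \cite{bbd}.

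The contributions are the following.
\begin{enumerate}[1)]
\item For weights of power type whose overweighting factor varies rapidly, including that of Tversky and Kahneman \cite{tk}, the symmetric equilibria generically converge to an explicit set that does not involve $\beta$ (Theorem \ref{main}). Every point of this set is a limit of exact equilibria.
\item If the overweighting factor varies regularly instead, then $\beta$ affects the limit on an open set of games (Theorem \ref{sharp}).
\item For the Prelec function \cite{prelec}, which is used in the simulations of \cite{etesami18,wz} and is not of power type, the symmetric equilibria again generically converge to a set independent of $\beta$ (Theorem \ref{prelecthm}).
\end{enumerate}
These theorems concern identical players and any finite number of dates with nonzero payoffs. We make no general claim for infinitely many such dates.

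Section \ref{model} gives the model. Section \ref{limit} treats weights of power type, and Section \ref{prelecsec} treats the Prelec function. Section \ref{appl} contains two storage examples, and Section \ref{concl} concludes.

\section{The Model of Stochastic Games}\label{model}

\noindent\textbf{Notation}: For a finite set $X$, $\Pp(X)$ is the simplex of probability vectors on $X$. For $p\in\Pp(X)$ and $\gamma>0$, the escort distribution and the R\'enyi entropy are
\[
p^{[\gamma]}(x):=\frac{p(x)^\gamma}{\sum_{x'}p(x')^\gamma},\qquad
H_\gamma(p):=\frac1{1-\gamma}\ln\sum_x p(x)^\gamma ,
\]
and $H_1=H$ is the Shannon entropy. The total mass of a measure $\Lambda$ is $|\Lambda|$, and $\ri$ denotes relative interior. Statements about sequences indexed by $n$ apply also to subsequences.

There are $n+1$ identical players and dates $t=1,\dots,T$. The game has the following elements, none of which depends on $n$.
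\begin{enumerate}
\item $S$ and $A$ are finite state and action spaces, with $|S|\ge2$. Put $E:=S\times A$.
\item The initial states are independent with law $m_1$, and the chains move independently with kernels $q_t(\cdot|s,a)$. All these probabilities are positive. Write $q:=(m_1,q_1,\dots,q_{T-1})$.
\item A player at $e\in E$, whose opponents have empirical distribution $\mu\in\Pp(E)$, receives $r_t(e,\mu)$. After the valuation function $v$ is applied, this payoff is
\[
U_t(e,\mu):=v(r_t(e,\mu))=u_t(e,\mu)+z_t(e),
\]
where $u_t$ is a fixed function of class $C^1$ in $\mu$, and $z\in\R^{T\times E}$ is a parameter.
\item The weighting function $w:[0,1]\to[0,1]$ is continuous and vanishes exactly at $0$.
\item $\beta\in(0,1]$ is the discount factor.
\end{enumerate}
This is an instance of the nonstationary model of \cite{wz}: prefix a date without payoff at which the states are drawn from $m_1$, and set the payoffs to zero after $T$. The value $\beta=1$ gives the finite horizon criterion of that paper. We say that a statement holds \emph{generically} if it holds for Lebesgue almost every $q$ and, given $q$, for almost every $z$.

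Each player observes only their own history. The \emph{flow} of a strategy is the sequence $\rho=(\rho_t)$ of laws of the player's state-action pair. As shown in \cite{wz}, every flow is produced by a Markov strategy, and the flows form the polytope
\[
M:=\Big\{\rho\ge0:\ \sum_a\rho_1(s,a)=m_1(s),\ \ \sum_a\rho_{t+1}(s,a)=\sum_e\rho_t(e)q_t(s|e)\Big\}.
\]
The state laws $m_t(s):=\sum_a\rho_t(s,a)$ are bounded away from zero on $M$. Hence $\rho_t(s,a)=m_t(s)\pi_t(a|s)$ is a smooth bijection, with smooth inverse, between flows and Markov strategies $\pi$. A nonempty face of $M$ is specified by supports $B_t\subset E$, each containing a pair for every state. Its dimension is $\sum_t(|B_t|-|S|)$.

Suppose that the $n$ opponents all have law $p\in\Pp(E)$. The decision weights then put the following measure on their empirical distribution:
\[
\Lambda_n^p(O):=\sum_{e_1,\dots,e_n\in E}w\Big(\prod_{j=1}^np(e_j)\Big)\,
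\mathbb{I}\Big(\frac1n\sum_{j=1}^n\delta_{e_j}\in O\Big),\qquad O\subset\Pp(E).
\]
The discounted criterion of \cite{wz} assigns to the flow $\sigma$, played against opponents with flow $\rho$, the value $\ip{g^n(\rho)}{\sigma}$, where
\begin{equation}\label{crit}
g^n_t(\rho)(e):=\beta^{t-1}\int U_t(e,\mu)\,\Lambda_n^{\rho_t}(d\mu).
\end{equation}

\begin{definition}
A flow $\rho$ is a symmetric Nash equilibrium if it maximizes $\ip{g^n(\rho)}{\cdot}$ on $M$. The set of these flows is $\Eq_n(\beta)$.
\end{definition}

This set is compact, and it is nonempty by Kakutani's theorem. Since $M$ is compact, $\Eq_n(\beta)$ converges to a set $\Eq_\infty$ in Hausdorff distance provided that two conditions hold: every subsequential limit of equilibria lies in $\Eq_\infty$, and every point of $\Eq_\infty$ is the limit of a full sequence of equilibria.

\section{The Limit of Nash Equilibria}\label{limit}

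Let $\ell(x):=\exp(x)\,w(\exp(-x))$ be the factor by which an event of probability $\exp(-x)$ is overweighted. Throughout this section we assume the following.

\begin{assumption}\label{ass}
As $y\downarrow0$, $\ln w(y)/\ln y\to\gamma\in(0,\infty)$. Moreover, there is $\kappa\in[-\infty,\infty]$ such that $\ell(cx)/\ell(x)\to c^\kappa$ as $x\to\infty$, uniformly for $c$ in compact subsets of $(1,\infty)$.
\end{assumption}

In the terminology of \cite{bgt}, $\ell$ varies regularly if $\kappa$ is finite and rapidly otherwise. If $\gamma\neq1$, then $\ln\ell(x)\sim(1-\gamma)x$, so the second condition holds automatically, with $\kappa=+\infty$ for $\gamma<1$ and $\kappa=-\infty$ for $\gamma>1$. This covers the Tversky--Kahneman function $y^\gamma/(y^\gamma+(1-y)^\gamma)^{1/\gamma}$. When $\gamma=1$, we have $\kappa=0$ if $0<w'(0)<\infty$, $\kappa=1$ for $w(y)=y(1-\ln y)$, and $\kappa=+\infty$ if $w(y)=y\exp(\sqrt{-\ln y})$ near zero. For $\kappa=\pm\infty$, put $h:=\pm H_\gamma$, with the same sign.

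We first describe how a player perceives the population.

\begin{lemma}\label{perc}
Let $p_n\to p$ and $p'_n\to p'$ in $\Pp(E)$. If $\gamma=1$, suppose that $H(p),H(p')>0$.
\begin{enumerate}[(a)]
\item $\Lambda_n^{p_n}/|\Lambda_n^{p_n}|$ converges weakly to the point mass at $p^{[\gamma]}$.
\item If $\kappa=\pm\infty$ and $h(p)>h(p')$, then $|\Lambda_n^{p_n}|/|\Lambda_n^{p'_n}|\to\infty$.
\item If $\kappa$ is finite, then $|\Lambda_n^{p_n}|/|\Lambda_n^{p'_n}|\to(H(p)/H(p'))^\kappa$.
\end{enumerate}
\end{lemma}
\pf For every $\varepsilon\in(0,\gamma)$ there is $C$ with $C^{-1}y^{\gamma+\varepsilon}\le w(y)\le Cy^{\gamma-\varepsilon}$ on $[0,1]$. Summing over profiles and letting $\varepsilon\downarrow0$ gives
\begin{equation}\label{rate}
\frac1n\ln|\Lambda_n^{p_n}|\to\ln\sum_ep(e)^\gamma .
\end{equation}
Let $O$ be a closed set not containing $p^{[\gamma]}$. Then $\Lambda_n^{p_n}(O)$ is at most $C(\sum_ep_n(e)^{\gamma-\varepsilon})^n$ times the probability that $n$ independent samples from $p_n^{[\gamma-\varepsilon]}$ have empirical distribution in $O$. By Hoeffding's inequality this probability decays exponentially, at a rate bounded away from zero for small $\varepsilon$. Comparison with (\ref{rate}) proves (a). For $\gamma\ne1$, (\ref{rate}) also proves (b), and $\kappa$ cannot be finite.

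Now let $\gamma=1$. Then $|\Lambda_n^{p_n}|=\mathbb{E}\,\ell(X_n)$, where $X_n:=-\sum_j\ln p_n(e_j)$ and the $e_j$ are independent with law $p_n$. For $\delta>0$ and small $s,\varepsilon>0$,
\[
\mathbb{E}\big[1+\ell(X_n);\,X_n>n(H(p)+\delta)\big]\le(1+C)\Big(\sum_ep_n(e)^{1-\varepsilon-s}\Big)^n\exp\big(-sn(H(p)+\delta)\big).
\]
Since $\ln\sum_ep(e)^{1-s}=sH(p)+o(s)$, the right side decays exponentially if we choose first $s$ and then $\varepsilon$ small. The lower tail is treated in the same way with $-s$ in place of $s$. By (\ref{rate}), $|\Lambda_n^{p_n}|=\exp(o(n))$. Hence, up to factors $1+o(1)$, $|\Lambda_n^{p_n}|$ lies between the minimum and the maximum of $\ell$ on $[n(H(p)-\delta),n(H(p)+\delta)]$. The same holds for $p'$. Assumption \ref{ass} gives (b) once the two intervals are disjoint. For (c), compare all these values with $\ell(nx_0)$ for a small fixed $x_0>0$, and let $\delta\downarrow0$.
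\te

Lemma \ref{perc} leads to the following notion, in which $\beta$ does not appear.

\begin{definition}\label{entropic}
Let $\kappa=\pm\infty$ and $\rho\in M$. Let $C_1,\dots,C_{\bar k}$ be the level sets of $t\mapsto h(\rho_t)$, in decreasing order of level. We call $\rho$ an entropic equilibrium if there are $\lambda_1,\dots,\lambda_T>0$ such that, for each $k$, $\rho$ maximizes
\[
\sum_{t\in C_k}\lambda_t\sum_e\sigma_t(e)\,U_t\big(e,\rho_t^{[\gamma]}\big)
\]
over the flows $\sigma$ with $\sigma_t=\rho_t$ for all $t\in C_1\cup\dots\cup C_{k-1}$.
\end{definition}

To compare it with $\Eq_n(\beta)$, we need to study linear objectives whose parts have different orders of magnitude. Fix a face $\Phi$ of $M$, with direction space $L$ of dimension $K$. Fix also an ordered partition $\Cc=(C_1,\dots,C_{\bar k})$ of the dates. For nonzero $\xi\in\R^{T\times E}$, let $k(\xi)$ be the first $k$ such that $\xi$ does not vanish on $C_k$. Let $\widehat\xi$ equal $\xi$ on $C_{k(\xi)}$ and zero elsewhere.

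Take the vectors of $L$ that vanish on $C_1\cup\dots\cup C_{k-1}$, restrict them to $C_k$, and extend by zero. Call the resulting space $V_k$, and put $V:=\bigoplus_kV_k$. By the rank theorem,
\begin{equation}\label{dim}
\dim(V_1\oplus\dots\oplus V_k)=\dim\big(\text{projection of $L$ on the dates in }C_1\cup\dots\cup C_k\big).
\end{equation}
In particular, $L$ has a basis $\xi^1,\dots,\xi^K$ such that $\widehat\xi^1,\dots,\widehat\xi^K$ is a basis of $V$. For each vertex $x$ of $M$ outside $\Phi$, choose $\xi_x\in x-\operatorname{aff}\Phi$ with $k(\xi_x)$ maximal. Let $R$ be the finite set of the vectors $\widehat\xi_x$. Then $R\cap V=\emptyset$, since otherwise subtracting a vector of $L$ would increase some $k(\xi_x)$.

For $c\in\R^{T\times E}$, we say that $\Phi$ is \emph{optimal for} $(\Cc,c)$ if $\ip{c}{\widehat{\sigma-\rho}}\le0$ for all $\sigma\in M\setminus\{\rho\}$. Here $\rho$ is a point of $\ri\Phi$, whose choice does not matter. We say that a sequence $g^n$ has \emph{leading part} $c$ if there are $a_{k,n}>0$ with $a_{k+1,n}/a_{k,n}\to0$ and $g_t^n/a_{k,n}\to c_t$ for $t\in C_k$. In that case
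\begin{equation}\label{lead}
\ip{g^n}{\xi}/a_{k(\xi),n}\to\ip{c}{\widehat\xi}\qquad\text{for every }\xi\ne0 .
\end{equation}

\begin{lemma}\label{lp}
\begin{enumerate}[(a)]
\item If $\Phi$ is optimal for $(\Cc,c)$, then $c\perp V$ and $\ip{c}{\cdot}\le0$ on $R$.
\item Let $g^n$ have leading part $c$. If each $g^n$ has a maximizer in $M$ whose supports contain those of $\Phi$, then $\Phi$ is optimal for $(\Cc,c)$.
\item Let $g^n$ have leading part $c$. If $g^n\perp L$ and $\ip{c}{\cdot}<0$ on $R$, then for large $n$ every point of $\Phi$ maximizes $g^n$ on $M$.
\end{enumerate}
\end{lemma}
\pf Let $\rho\in\ri\Phi$. For small $\varepsilon>0$, the points $\rho\pm\varepsilon\xi^j$ and $\rho+\varepsilon\xi_x$ belong to $M$, which gives (a). In (b), the maximizers of $g^n$ form a face containing $\Phi$. Thus $\ip{g^n}{\sigma-\rho}\le0$, and (\ref{lead}) applies. In (c), (\ref{lead}) gives $\ip{g^n}{x-\rho}=\ip{g^n}{\xi_x}<0$ for all vertices $x\notin\Phi$ and large $n$.
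\te

The next two lemmas use the parametric transversality theorem, a consequence of Sard's theorem \cite[Chapter 3]{hirsch}. It states that if $\Gamma:Y\times P\to X$ is a $C^r$ submersion, $\Theta\subset X$ is a submanifold, and $r>\max\{0,\dim Y-\operatorname{codim}\Theta\}$, then $\Gamma(\cdot,p)$ is transverse to $\Theta$ for almost every $p\in P$.

\begin{lemma}\label{genz}
Let $D$ be a set of dates, $V$ a subspace of $\R^{D\times E}$, and $R\subset\R^{D\times E}\setminus V$ a finite set. Let $Y$ be a $C^1$ manifold. For $t\in D$, put $c_t(y)=\lambda_t(y)z_t+\bar u_t(y)$, where $\lambda_t>0$ and $\bar u_t$ are $C^1$ on $Y$. The following hold for almost every $z$.
\begin{enumerate}[(a)]
\item If $\dim Y<\dim V$, there is no $y$ with $c(y)\perp V$.
\item If $\dim Y=\dim V$ and $c(y)\perp V$, then the projection of $c(\cdot)$ on $V$ has an invertible differential at $y$, and $\ip{c(y)}{\cdot}$ has no zero in $R$.
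\end{enumerate}
\end{lemma}
\pf Since $\lambda_t>0$, the projection of $c$ on $V$ is a submersion in $(y,z)$. Transversality to $\{0\}$ gives (a) and the first claim of (b). For the second, apply (a) to $V+\R\zeta$ for each $\zeta\in R$.
\te

\begin{lemma}\label{genq}
The following hold for almost every $q$.
\begin{enumerate}[(a)]
\item Take a face $\Phi$ and a partition of the dates into $\bar k$ classes, with a date $t_k$ in each class $C_k$. Consider the $T-\bar k$ equations $H_\gamma(\rho_t)=H_\gamma(\rho_{t_k})$, $t\in C_k\setminus\{t_k\}$, on $\ri\Phi$. They have independent differentials at all their solutions, except on finitely many submanifolds of codimension greater than $T-\bar k$.
\item For each deterministic Markov strategy, the $T$ numbers $b_t:=-|S|^{-1}\sum_s\ln m_t(s)$ are distinct.
\end{enumerate}
\end{lemma}
\pf Let $\pi$ range over the strategies with given supports. Adding the same small zero-sum vector to all rows of $q_{t-1}$ adds it to $m_t$ and leaves the earlier state laws unchanged. Also, $m_1$ is itself a coordinate of $q$. Hence $(\pi,q)\mapsto(\pi,m_1,\dots,m_T)$ is a submersion. The set $\{b_t=b_{t'}\}$ is null in the space of state laws, so (b) follows.

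For fixed $\pi_t$, the function $m_t\mapsto H_\gamma(\rho_t)$ has exactly one critical point in the open simplex. By the Lagrange condition it is $m^*(\pi_t)(s)\propto\exp H_\gamma(\pi_t(\cdot|s))$. Let $J$ be the set of dates with $m_t=m^*(\pi_t)$. If $J=\emptyset$, the equations in (a) are independent in the variables $m_t$. Transversality then makes them independent in $\pi$ for almost every $q$.

If $J\ne\emptyset$, choose $t_k\in J$ in every class that meets $J$. Consider the equations $m_t=m^*(\pi_t)$ for $t\in J$, together with the equations of (a) for $t\notin J$. Their differentials in $(m_t)$ are triangular with surjective diagonal blocks. A class meeting $J$ contributes at least $|C_k|$ equations, since $|S|\ge2$, and any other class contributes $|C_k|-1$. They therefore define a submanifold of codimension greater than $T-\bar k$. Apply transversality to it for each $J$.
\te

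The last tool produces exact solutions from information about signs alone.

\begin{lemma}\label{zeros}
Let $\Gamma$ be a $C^1$ map from a neighborhood of $y^*\in\R^d$ to $\R^d$, with $\Gamma(y^*)=0$ and invertible differential at $y^*$. Let $\Gamma^n$ be continuous maps on the same neighborhood. Suppose that, whenever $y_n\to y$ and $\Gamma_i(y)\ne0$, the number $\Gamma^n_i(y_n)$ eventually has the sign of $\Gamma_i(y)$. Then for large $n$ the maps $\Gamma^n$ have zeros converging to $y^*$.
\end{lemma}
\pf Use $\Gamma$ as a coordinate system near $y^*$, and consider a small cube $[-\varepsilon,\varepsilon]^d$. By compactness, for large $n$ the function $\Gamma_i^n$ is negative on the side $\Gamma_i=-\varepsilon$ and positive on the side $\Gamma_i=\varepsilon$, for every $i$. The Poincar\'e--Miranda theorem \cite{kulpa} states that a continuous map with this property has a zero in the cube. Let $\varepsilon\downarrow0$.
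\te

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} holds with $\kappa=\pm\infty$. Generically, for every $\beta\in(0,1]$, the set $\Eq_n(\beta)$ converges in Hausdorff distance to the set of entropic equilibria. In particular, the limit does not depend on $\beta$.
\end{theorem}
\pf \emph{Step 1: the generic set.} Fix $q$ as in Lemma \ref{genq}. For an ordered partition $\Cc$, let $t_k$ be the first date of $C_k$. Call $(\rho,\Cc,\lambda)$ a \emph{solution} if the following three conditions hold:
\begin{itemize}
\item $\lambda\in(0,\infty)^T$ and $\lambda_{t_k}=1$ for all $k$;
\item $h(\rho_t)$ is constant on each $C_k$ and nonincreasing in $k$;
\item the face $\Phi$ with $\rho\in\ri\Phi$ is optimal for $(\Cc,c)$, where $c_t:=\lambda_tU_t(\cdot,\rho_t^{[\gamma]})$.
\end{itemize}
By Lemma \ref{lp}(a), a solution satisfies
\begin{equation}\label{sys}
h(\rho_t)-h(\rho_{t_k})=0\quad(t\in C_k\setminus\{t_k\}),\qquad \ip{c}{\widehat\xi^j}=0\quad(j=1,\dots,K).
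\end{equation}
Fix $\Phi$ and $\Cc$. The pair $(\rho,\lambda)$ has $K+T-\bar k$ free coordinates. Where the first group of equations has independent differentials, it defines a manifold of dimension $K$. Its other points lie in finitely many manifolds of smaller dimension. So do the points at which two classes have the same value of $h$, by Lemma \ref{genq}(a) for the coarser partition.

Choose $z$ so that Lemma \ref{genz} holds for all these manifolds and all $\Phi$ and $\Cc$. This choice does not involve $\beta$. At every solution, $h(\rho_{t_k})$ is then strictly decreasing in $k$, the system (\ref{sys}) has an invertible differential, and $\ip{c}{\cdot}<0$ on $R$. Optimality of $\Phi$ is exactly the family of maximization properties in Definition \ref{entropic}. So the entropic equilibria are precisely the flows that occur in solutions.

\emph{Step 2: limits of equilibria are solutions.} Put $W_{t,n}(\rho):=\beta^{t-1}|\Lambda_n^{\rho_t}|$. Let $\rho^n\in\Eq_n(\beta)$ converge to $\rho$ along a subsequence. Pass to a further subsequence on which all ratios of the numbers $W_{t,n}(\rho^n)$ converge in $[0,\infty]$. Group two dates together if their ratio has a finite positive limit, and order the classes from heaviest to lightest. This defines $\Cc$. Put $a_{k,n}:=W_{t_k,n}(\rho^n)$ and $\lambda_t:=\lim W_{t,n}(\rho^n)/a_{k,n}$ for $t\in C_k$.

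Lemma \ref{perc}(b) gives the condition on $h$. By Lemma \ref{perc}(a), $g^n(\rho^n)$ has leading part $c$. The supports of $\rho^n$ eventually contain those of $\rho$, so Lemma \ref{lp}(b) shows that $(\rho,\Cc,\lambda)$ is a solution.

\emph{Step 3: solutions are limits of equilibria.} Fix a solution $(\rho^*,\Cc,\lambda^*)$ and any $\beta$. Let $(\rho,\lambda)$, with $\rho\in\ri\Phi$ and $\lambda_{t_k}=1$, range over a neighborhood on which $h(\rho_{t_k})$ is still strictly decreasing in $k$. Define
\[
\tilde g^n_t:=\lambda_t\,\frac{W_{t_k,n}(\rho)}{W_{t,n}(\rho)}\,g_t^n(\rho)\qquad(t\in C_k),
\]
and consider the system
\begin{equation}\label{sysn}
\frac{W_{t,n}(\rho)}{W_{t_k,n}(\rho)}-\lambda_t=0\quad(t\in C_k\setminus\{t_k\}),\qquad\ip{\tilde g^n}{\xi^j}=0\quad(j=1,\dots,K).
\end{equation}
Along any convergent sequence of arguments, Lemma \ref{perc} shows that $\tilde g^n$ has leading part $c$, evaluated at the limit. By Lemma \ref{perc}(b) and (\ref{lead}), the left sides of (\ref{sys}) and (\ref{sysn}) satisfy the hypothesis of Lemma \ref{zeros}. Hence (\ref{sysn}) has zeros $(\rho^n,\lambda^n)\to(\rho^*,\lambda^*)$. At these zeros, $g^n(\rho^n)=\tilde g^n\perp L$. Lemma \ref{lp}(c) gives $\rho^n\in\Eq_n(\beta)$ for all large $n$.
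\te

The restriction to infinite $\kappa$ is necessary.

\begin{theorem}\label{sharp}
Suppose that Assumption \ref{ass} holds with $\kappa$ finite. Then every subsequential limit $\rho$ of points of $\Eq_n(\beta)$ maximizes
\begin{equation}\label{reg}
\sum_t\beta^{t-1}H(\rho_t)^\kappa\sum_e\sigma_t(e)U_t(e,\rho_t)
\end{equation}
over $\sigma\in M$. If $T\ge2$ and $|A|\ge2$, there are $\beta<1$ and a nonempty open set of data $(q,z)$ for which $\Eq_n(\beta)$ and $\Eq_n(1)$ have no common subsequential limit.
\end{theorem}
\pf Here $\gamma=1$. Divide (\ref{crit}) by $|\Lambda_n^{\rho_1}|$ and apply Lemma \ref{perc}(a) and (c) along the sequence of equilibria. This gives the first claim.

For the second, choose $q$, states $s,s'$, and an action $a$ that does not maximize $q_1(s'|s,\cdot)$. Take $z_1(s,a)$ so large that, at date $1$ in state $s$, the action $a$ beats every other action by at least $1$ for all $\mu$. Put $z_2(s',\cdot)\equiv B$, and let the other entries of $z$ vanish. The numbers $H(\rho_t)^\kappa$ lie between positive constants, uniformly in $\rho$ and locally uniformly in $q$. Hence, for $\beta=1$ and $B$ large, no maximizer of (\ref{reg}) uses $a$ at date $1$ in state $s$. For this $B$ and small $\beta$, every maximizer uses only $a$ there. The inequalities involved are uniformly strict, so they persist near $(q,z)$.
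\te

\begin{remark}
\begin{enumerate}[(a)]
\item Genericity cannot be omitted from Theorem \ref{main}. Let $w(y)=y^\gamma$ with $\gamma<1$, $S=A=\{0,1\}$, $T=2$ and $m_1=(3/4,1/4)$. Let the next state equal the action with probability $3/4$, and put $U_1=-a$ and $U_2=4s-a$. In equilibrium, action $0$ is played at date $2$, and the gain from action $1$ at date $1$ is $2\beta|\Lambda_n^{\rho_2}|-|\Lambda_n^{\rho_1}|$. If action $1$ is always chosen at date $1$, the two masses are equal. This strategy is therefore an equilibrium for all $n$ when $\beta\ge1/2$. A perturbation of size $\varepsilon$ at date $1$ raises $\sum_e\rho_1(e)^\gamma$ by order $\varepsilon^\gamma$ and changes $\sum_e\rho_2(e)^\gamma$ by $O(\varepsilon)$. So the strategy is not a limit of equilibria when $\beta<1/2$.
\item Suppose that each $\Lambda_n^{\rho_t}$ in (\ref{crit}) is divided by its mass. Then Lemma \ref{perc}(a) shows that limits of equilibria solve the $\beta$-discounted mean field game with payoffs $U_t(\cdot,\rho_t^{[\gamma]})$. Normalizing the weights at each date thus restores the discount factor.
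\end{enumerate}
\end{remark}

\section{The Prelec Weighting Function}\label{prelecsec}

In this section, $w(y)=\exp(-(-\ln y)^\alpha)$ with $0<\alpha<1$. Now $\ln w(y)/\ln y\to0$, and Lemma \ref{perc} does not apply. Actions of extremely small probability influence both the perceived population and the weight of a date. The relevant scale for their log-probabilities is $\tau_n:=n^{1/\alpha-1}$.

For $\eta\in[0,\infty]^E$, put $Z:=\{\eta=0\}$ and $G:=\{0<\eta<\infty\}$, and suppose that $Z\neq\emptyset$. Let $\mu^Z$ be the uniform distribution on $Z$. Define
\[
\Psi(\mu,\eta):=H(\mu)-\ip{\mu}{\eta}^\alpha\quad\text{for }\mu\in\Pp(Z\cup G),
\]
and $\Psi:=-\infty$ elsewhere on $\Pp(E)$. Put $F(\eta):=\max_\mu\Psi(\mu,\eta)$, so that $F(\eta)\ge\ln|Z|$. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{laplace}
Suppose that $-\ln p_n(e)/\tau_n\to\eta(e)$ for all $e\in E$.
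\begin{enumerate}[(a)]
\item For closed $O\subset\Pp(E)$, $\limsup\frac1n\ln\Lambda_n^{p_n}(O)\le\sup_O\Psi(\cdot,\eta)$. For open $O$, the lower limit is at least $\sup_O\Psi(\cdot,\eta)$. In particular, $\frac1n\ln|\Lambda_n^{p_n}|\to F(\eta)$, and the normalized measures concentrate on the maximizers of $\Psi(\cdot,\eta)$.
\item Suppose also that $p_n\to p$, where $p$ has support $Z$, and put $b:=-|Z|^{-1}\sum_{e\in Z}\ln p(e)$. For every sufficiently small ball $O$ centered at $\mu^Z$,
\[
\ln\Lambda_n^{p_n}(O)=n\ln|Z|-(nb)^\alpha+o(n^\alpha).
\]
The admissible radius depends only on $\alpha$, $|E|$ and a positive lower bound for $\eta$ off $Z$.
\end{enumerate}
\end{lemma}

The function $\Psi(\cdot,\eta)$ is not concave in general and can have several maximizers. To control them, define for $\theta>0$
\[
\varphi(\theta):=(1-\alpha)(\alpha/\theta)^{\alpha/(1-\alpha)},\qquad
f(\theta,\eta):=\ln\sum_{e\in Z\cup G}\exp(-\theta\eta(e))-\varphi(\theta).
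\]
Let $\mu(\theta,\eta)\in\Pp(Z\cup G)$ be proportional to $\exp(-\theta\eta)$. Gradients in $\eta$ are taken in the coordinates of $G$.

\begin{lemma}\label{maxim}
\begin{enumerate}[(a)]
\item We have $f(\cdot,\eta)\le F(\eta)$, with equality at finitely many points $\theta_1,\dots,\theta_j$, where $j\ge0$. The maximizers of $\Psi(\cdot,\eta)$ are the distinct points $\mu(\theta_i,\eta)$, together with $\mu^Z$ if $F(\eta)=\ln|Z|$.
\item The vectors $\nabla_\eta f(\theta_i,\eta)$ are linearly independent. If $f_{\theta\theta}(\theta_i,\eta)=0$ for some $i$, they remain independent after the vector $\nabla_\eta f_\theta(\theta_i,\eta)$ is added.
\end{enumerate}
\end{lemma}
\pf For $x\ge0$ we have $x^\alpha\le\theta x+\varphi(\theta)$, with equality exactly when $x>0$ and $\theta=\alpha x^{\alpha-1}$. Also, $H(\mu)-\theta\ip{\mu}{\eta}-\varphi(\theta)\le f(\theta,\eta)$, with equality exactly at $\mu(\theta,\eta)$. Hence
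\[
f(\theta,\eta)\le\Psi(\mu(\theta,\eta),\eta)\le F(\eta).
\]
Let $\mu$ be a maximizer. If $\ip{\mu}{\eta}=0$, then $\mu=\mu^Z$. Otherwise, the choice $\theta=\alpha\ip{\mu}{\eta}^{\alpha-1}$ gives $F(\eta)=\Psi(\mu,\eta)\le f(\theta,\eta)$. So equality holds and $\mu=\mu(\theta,\eta)$. This identifies the maximizers.

We count the $\theta_i$ by the argument behind Laguerre's rule of signs \cite[Part V]{ps}. Let $x_1,\dots,x_d$ be the distinct values of $\eta$ on $G$, and put
\[
P(\theta):=\exp\big(F(\eta)+\varphi(\theta)\big)-|Z|-\sum_{e\in G}\exp(-\theta\eta(e))\ \ge0 .
\]
This function has the same zeros as $F(\eta)-f(\cdot,\eta)$, with the same multiplicities, and these are even. Every negative power of $\theta$ is the Laplace transform of a positive density on $(0,\infty)$. Expanding $\exp\varphi$ and using $F(\eta)\ge\ln|Z|$, we see that the first two terms of $P$ together form the Laplace transform of a nonnegative measure with a positive density on $(0,\infty)$.

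The operator $\prod_{i=1}^d(\partial_\theta+x_i)^2$ multiplies this measure by $\prod_i(x_i-x)^2$ and annihilates the last sum in $P$. It therefore maps $P$ to a strictly positive function. By Rolle's theorem, each factor $\partial_\theta+x_i$ removes at most one zero, counted with multiplicity. Thus $P$ has at most $2d$ zeros. It follows that $j\le d$, and that $j+1\le d$ if some $f_{\theta\theta}(\theta_i,\eta)$ vanishes.

Finally, $\nabla_\eta f(\theta,\eta)$ is a nonzero multiple of $\exp(-\theta\eta)|_G$. Modulo this vector, $\nabla_\eta f_\theta(\theta,\eta)$ is a nonzero multiple of $\eta\exp(-\theta\eta)|_G$. Again by Rolle's theorem, a nontrivial combination of the functions $\exp(-\theta_ix)$ has at most $j-1$ real zeros. It has at most $j$ if one function $x\exp(-\theta_ix)$ is included. In the respective cases it cannot vanish at all of $x_1,\dots,x_d$, which proves (b).
\te

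\begin{theorem}\label{prelecthm}
Let $w$ be the Prelec function with $0<\alpha<1$. Generically, there is a set $\Eq_\infty\subset M$ such that $\Eq_n(\beta)\to\Eq_\infty$ in Hausdorff distance for every $\beta\in(0,1]$.
\end{theorem}
\pf Fix $q$ as in Lemma \ref{genq}(b). We discard countably many null sets of $z$, none of which involves the discount factor. Let $\rho^n\in\Eq_n(\beta)$ converge to $\rho$ along a subsequence. It suffices to show that, for every $\beta'$, $\rho$ is the limit of a full sequence of points of $\Eq_n(\beta')$.

\emph{Step 1: the limit configuration.} Pass to a subsequence on which $-\ln\rho_t^n/\tau_n\to\eta_t$ for all $t$, with associated sets $Z_t$ and $G_t$. Since $Z_t$ contains the support of $\rho_t$, it contains a pair for every state. Let $\Phi$ be the face with supports $Z_t\cup G_t$. Define $\Cc$ and $a_{k,n}$ as in Step 2 of Theorem \ref{main}. By Lemma \ref{laplace}(a), $F(\eta_t)$ has a constant value $F_k$ on $C_k$, and $F_1\ge\dots\ge F_{\bar k}\ge\ln|S|$. Along a further subsequence, for $t\in C_k$,
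\[
\frac{\beta^{t-1}\Lambda_n^{\rho^n_t}}{a_{k,n}}\ \to\ \nu_t=\lambda_{t,0}\,\delta_{\mu^{Z_t}}+\sum_{i=1}^{j_t}\lambda_{t,i}\,\delta_{\mu(\theta_{t,i},\eta_t)}\ \ne0,
\]
where the $\theta_{t,i}$ are given by Lemma \ref{maxim}. Put $c_t:=\int U_t(\cdot,\mu)\nu_t(d\mu)$. By Lemma \ref{lp}(a) and (b), $c\perp V$ and $\ip{c}{\cdot}\le0$ on $R$.

Call $t\in C_k$ an \emph{anchor} if $\lambda_{t,0}>0$. This forces $F_k=\ln|Z_t|$. Let $I_k$ be the number of anchors in $C_k$. Rescale $a_{k,n}$ so that one positive coefficient in each class equals $1$, choosing a coefficient $\lambda_{t,0}$ if the class has an anchor. Call a class \emph{high} if $F_k>\ln|S|$, and \emph{low} otherwise.

\emph{Step 2: counting parameters.} The discrete data of such a configuration are $\Cc$, the sets $Z_t$ and $G_t$, the numbers $j_t$, the multiplicities $d_{t,i}$ of the zeros $\theta_{t,i}$, and the lists of positive and of normalized coefficients. There are finitely many possibilities. Given these data, the variables of class $C_k$ satisfy
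\[
f(\theta_{t,i},\eta_t)=F_k,\qquad\partial_\theta^{\,d_{t,i}-1}f(\theta_{t,i},\eta_t)=0\qquad(t\in C_k,\ 1\le i\le j_t).
\]
At a configuration, these equations have independent differentials in $(\eta,\theta)$. Indeed, those of the first kind have zero $\theta$-derivatives and independent $\eta$-gradients, while each of the second kind has a nonzero derivative in its own $\theta_{t,i}$. By Lemma \ref{maxim}(b), independence persists if we add $f_\theta(\theta_{t,i},\eta_t)=0$ for one index with $d_{t,i}\ge4$.

By the implicit function theorem, all possible configurations are therefore covered by countably many manifolds, which do not depend on $z$ or $\beta$. In class $C_k$, the variables $(F_k,\eta,\theta)$ contribute $1+\sum_{t\in C_k}(|G_t|-j_t)$ dimensions, with $F_k$ as a free coordinate. The coefficients contribute at most $\sum_{t\in C_k}j_t+I_k-1$. So the class contributes at most
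\begin{equation}\label{count}
\sum_{t\in C_k}|G_t|+I_k
\end{equation}
dimensions. Each of the following conditions lowers the total by one more:
\begin{enumerate}[(i)]
\item $F_k$ is prescribed, as it is when the class is low or has an anchor;
\item some $d_{t,i}\ge4$;
\item some $\lambda_{t,i}$ with $i\ge1$ vanishes;
\item two levels $F_k$ that are not prescribed coincide.
\end{enumerate}
On each of these manifolds, $c$ has the form required in Lemma \ref{genz}. We take $z$ so that the lemma holds for all of them, and also for the manifolds formed from the high classes alone.

\emph{Step 3: excluding degenerate configurations.} Put $K_k:=\sum_{t\in C_k}(|G_t|+|Z_t|-|S|)$, so that $\sum_kK_k=K$. The high classes form an initial segment $C_1,\dots,C_l$. The decision rules at their dates can be varied freely within $\Phi$, and they are smooth functions of the flow at those dates. Hence (\ref{dim}) gives
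\[
\dim(V_1\oplus\dots\oplus V_l)\ge K_1+\dots+K_l .
\]
An anchor in a high class has $|Z_t|>|S|$. By (\ref{count}) and (i), a high class thus contributes at most $K_k$ dimensions, and strictly fewer if it contains a date with $|Z_t|>|S|$. Every such date lies in a high class, because $F(\eta_t)\ge\ln|Z_t|$. Lemma \ref{genz}(a), applied to the high dates, shows that there is no such date.

Consequently $\rho_t$ has support exactly $Z_t$, with one action for each state, and high classes have no anchors. Lemma \ref{laplace}(b) now applies at every date, with the distinct numbers $b_t$ of Lemma \ref{genq}(b). If $t\in C_k$ is an anchor, the mass near $\mu^{Z_t}$ at date $t$ is of order $a_{k,n}$. The total mass at any date of $C_k$ or of a later class is $O(a_{k,n})$. Therefore
\begin{equation}\label{order}
b_t<b_{t'}\quad\text{if $t\in C_k$ is an anchor and } t'\in(C_k\cup\dots\cup C_{\bar k})\setminus\{t\}.
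\end{equation}
In particular, $I_k\le1$.

Every class now contributes at most $K_k$ dimensions, while $\dim V=K$. Lemma \ref{genz}(a) rules out any deficit. So each low class has exactly one anchor, all $d_{t,i}=2$, all $\lambda_{t,i}$ with $i\ge1$ are positive, and the high levels are distinct. Near the configuration, the equation $f_\theta=0$ defines smooth functions $\theta_{t,i}(\eta_t)$. Put $f_{t,i}(\eta_t):=f(\theta_{t,i}(\eta_t),\eta_t)$.

Let $y$ consist of the vectors $\eta_t|_{G_t}$, the high levels $F_k$, and the positive coefficients that are not normalized. It has $K+\sum_tj_t$ coordinates. Our configuration $y^*$ solves the square system
\begin{equation}\label{psys}
f_{t,i}(\eta_t)-F_k=0\quad(t\in C_k,\ 1\le i\le j_t),\qquad\ip{c}{\widehat\xi^j}=0\quad(j=1,\dots,K).
\end{equation}
By Lemmas \ref{maxim}(b) and \ref{genz}(b), this system has an invertible differential at $y^*$, and $\ip{c}{\cdot}<0$ on $R$ there.

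\emph{Step 4: constructing equilibria for $\beta'$.} For $y$ near $y^*$ and large $n$, set $\pi_t(a|s):=\exp(-\tau_n\eta_t(s,a))$ on $G_t$. In each state, put the remaining probability on the action in $Z_t$. The resulting flow $\sigma^n(y)$ belongs to $\Phi$. If $y_n\to y$, then $\sigma^n(y_n)\to\rho$ and $-\ln\sigma^n_t(y_n)/\tau_n\to\eta_t$.

For each $t$, choose small disjoint closed balls $O_{t,0},\dots,O_{t,j_t}$, centered at $\mu^{Z_t}$ and at the points $\mu(\theta_{t,i},\eta_t)$ of $y^*$. For $y$ close to $y^*$, two facts hold.

First, for $i\ge1$, the only maximizer of $\Psi(\cdot,\eta_t)$ on $O_{t,i}$ is $\mu(\theta_{t,i}(\eta_t),\eta_t)$, and the maximum is $f_{t,i}(\eta_t)$. To see this, note that by continuity any maximizer $\mu$ is close to the center. It is thus a critical point in $\Pp(Z_t\cup G_t)$, which means that $\mu=\mu(\theta,\eta_t)$ with $\theta=\alpha\ip{\mu}{\eta_t}^{\alpha-1}$. The last identity is the equation $f_\theta=0$, so $\theta=\theta_{t,i}(\eta_t)$.

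Second, $\Psi(\cdot,\eta_t)$ stays below $F_k$ by a fixed margin outside the balls. For high dates this is also true on $O_{t,0}$. This follows from continuity and Lemma \ref{maxim}(a).

Let $X_{t,i,n}(y)$ be the mass that $(\beta')^{t-1}\Lambda_n^{\sigma_t^n(y)}$ gives to $O_{t,i}$. For large $n$ it is positive and continuous in $y$. Put $a'_{k,n}:=\exp(nF_k)$ for a high class, and $a'_{k,n}:=X_{t,0,n}$ for a low class with anchor $t$. Modify the measure $(\beta')^{t-1}\Lambda_n^{\sigma_t^n(y)}$ by rescaling its restriction to each $O_{t,i}$, $i\ge1$, to have mass $\lambda_{t,i}a'_{k,n}$. Let $\tilde g_t^n$ be the integral of $U_t$ against the modified measure.

Let $y_n\to y$. Lemma \ref{laplace}(b), (\ref{order}) and the strict order of the high levels give $\frac1n\ln a'_{k,n}\to F_k$ and $a'_{k+1,n}/a'_{k,n}\to0$. By the first fact, $\frac1n\ln X_{t,i,n}\to f_{t,i}(\eta_t)$ for $i\ge1$, and the mass in $O_{t,i}$ concentrates at its maximizer. By the second fact and (\ref{order}), the remaining mass is $o(a'_{k,n})$, except for the ball $O_{t,0}$ of an anchor. The mass in that ball concentrates at $\mu^{Z_t}$, which is the only maximizer in a small ball by (\ref{ent}) below. Thus $\tilde g^n$ has leading part $c(y)$. It follows that the system
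\[
X_{t,i,n}-\lambda_{t,i}a'_{k,n}=0\quad(t\in C_k,\ 1\le i\le j_t),\qquad\ip{\tilde g^n}{\xi^j}=0\quad(j=1,\dots,K)
\]
and (\ref{psys}) satisfy the hypothesis of Lemma \ref{zeros}. We obtain zeros $y_n\to y^*$. At these zeros the rescaling changes nothing, so $\tilde g^n$ is the true objective (\ref{crit}) at $\sigma^n(y_n)$ with discount factor $\beta'$. It is orthogonal to $L$. By Lemma \ref{lp}(c), $\sigma^n(y_n)\in\Eq_n(\beta')$ for all large $n$, and $\sigma^n(y_n)\to\rho$.
\te

\section{Applications in the Smart Grid}\label{appl}

We give two storage games in which, as in the simulation of \cite{wz}, all prosumers start with empty batteries. Since their initial state is known, we apply the lemmas directly. A prosumer buys $a\in\{0,1\}$ units for the next day. The valued payoff is $Bs-aP(\mu)$, where $B>0$ is the benefit of a stored unit and $P$ is any positive continuous price function.

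\subsection{Purchases at Any Price}

Let the horizon be infinite, $\beta<1$ and $S=\{0,1,2\}$. Stored energy is consumed each day. The next storage level is the purchase plus a renewable output, which equals $0$ or $1$ with equal probability. The criterion is affine in the purchase probabilities of the different dates, and the gain from buying on the first day is
\[
\beta B\,|\Lambda_n^{\rho_2}|-\int P\,d\Lambda_n^{\rho_1}.
\]
If the opponents buy with probability $p$, the storage law on the second day is $((1-p)/2,\,1/2,\,p/2)$.

Under Assumption \ref{ass} with $\gamma<1$, it follows that $H_\gamma(\rho_2)>H_\gamma(\rho_1)$ for every flow. For the Prelec function, $F(\eta_1)<\ln2\le F(\eta_2)$ unless $|Z_1|=2$, and in that case $F(\eta_1)=\ln 2<\ln 3\le F(\eta_2)$. In both settings, Lemmas \ref{perc} and \ref{laplace} and compactness show that $|\Lambda_n^{\rho_2}|/|\Lambda_n^{\rho_1}|\to\infty$ uniformly over flows. So, for any fixed price function and discount factor, every symmetric equilibrium of a large enough population buys on the first day with probability one.

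The effect appears at moderate sizes. Take the values $\alpha=0.8$ and $\beta=0.001$ of \cite{wz}, and let the opponents use a deterministic strategy. The second day then has weight
\[
\beta\,2^n\exp\big(-(n\ln2)^{0.8}\big)
\]
relative to the first. This is about $0.0011$ for $n=2$. It exceeds $1$ for $n=24$, and it exceeds $10^{14}$ for $n=100$.

\subsection{Demand Determined by Entropy}

Now let $T=2$ and $S=\{0,1\}$, and let Assumption \ref{ass} hold with $\gamma<1$. The battery is full on the second day with probability $3/4$ after a purchase, and with probability $1/2$ otherwise. In equilibrium nobody buys on the last day. If the first-day purchase probability is $p$, the two dates have laws $(1-p,p)$ and $(1/2-p/4,\,1/2+p/4)$.

The second date has the larger entropy exactly when $p<2/5$ or $p>2/3$. By Lemma \ref{perc}(b), buying is eventually strictly better on compact subsets of this range, and strictly worse on compact subsets of $(2/5,2/3)$. The intermediate value theorem gives equilibria near both endpoints. Hence the set of equilibrium purchase probabilities converges to
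\[
\{2/5,\ 2/3,\ 1\}.
\]
This set does not depend on $\beta$, $\gamma$, $B$ or $P$. Without probability weighting, nobody buys when $\beta B/4<\min P$.

\section{Conclusions}\label{concl}

The discount factor was added to decentralized stochastic games under PT to express the time value of utility. For the Tversky--Kahneman and Prelec functions, we have shown that it generically has no effect on the limit of the symmetric equilibria as the population grows. The randomness of the population determines the relative importance of the dates instead. Among the weights of Assumption \ref{ass}, this happens exactly when the overweighting factor varies rapidly. For these weights, normalization at each date restores the role of the discount factor.

We have not treated asymmetric equilibria, or general games with infinitely many payoff-relevant dates. In the latter, the dominant date may tend to infinity with $n$, and our finite-dimensional arguments do not apply.

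\appendix
\section{Proof of Lemma \ref{laplace}}\label{app}

We use the method of types \cite[Section 11.1]{ct}. There are at most $(n+1)^{|E|}$ empirical distributions, or types, $\mu$. The number of profiles of type $\mu$ lies between $(n+1)^{-|E|}\exp(nH(\mu))$ and $\exp(nH(\mu))$. Put $\eta_n:=-\ln p_n/\tau_n$. Since $(n\tau_n)^\alpha=n$, we have, uniformly over types,
\begin{equation}\label{type}
\ln\Lambda_n^{p_n}(\{\mu\})=n\big(H(\mu)-\ip{\mu}{\eta_n}^\alpha\big)+O(\ln n).
\end{equation}

(a) If $\mu_n\to\mu$, the upper limit of $H(\mu_n)-\ip{\mu_n}{\eta_n}^\alpha$ is at most $\Psi(\mu,\eta)$. If the $\mu_n$ are supported on $Z\cup G$, this expression converges to $\Psi(\mu,\eta)$. Every point of $\Pp(Z\cup G)$ is a limit of such types. Both bounds follow from (\ref{type}) and compactness.

(b) A type supported on $Z$ and within $O(1/n)$ of $\mu^Z$ gives the lower bound. For the upper bound, choose $\eta_0>0$ with $\eta>\eta_0$ off $Z$, and write $x:=\mu(E\setminus Z)$. If the ball $O$ is small enough, then
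\begin{equation}\label{ent}
H(\mu)\le\ln|Z|+x\ln(3|E|/x)\le\ln|Z|+\tfrac12(\eta_0x)^\alpha\qquad(\mu\in O).
\end{equation}
For large $n$ we also have $\ip{\mu}{\eta_n}\ge\eta_0x$. Choose $C$ with $\frac12(\eta_0C)^\alpha>b^\alpha$. By (\ref{type}) and (\ref{ent}), a type in $O$ with $x>C/\tau_n$ has log-mass at most $n\ln|Z|-(nb)^\alpha+O(\ln n)$.

For the other types, $nx\ln(3|E|/x)=O(n^{2-1/\alpha}\ln n)=o(n^\alpha)$, because $\alpha+1/\alpha>2$. Fix $\delta>0$. Those at distance at least $\delta$ from $\mu^Z$ eventually have entropy below $\ln|Z|$ by a fixed margin, so they are negligible. Those within distance $\delta$ satisfy $\ip{\mu}{-\ln p_n}\ge b-O(\delta)-o(1)$. Their log-mass is therefore at most $n\ln|Z|-(n\max\{b-O(\delta),0\})^\alpha+o(n^\alpha)$. Sum over the polynomially many types and let $\delta\downarrow0$.
\te

\end{document}
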